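# Checking a Causal Null under Selection Bias: A Sharp Threshold and Degree Bounds for Discrete DAG Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a sample is selected on a variable $W$ with $d$ levels, so that only the conditional distribution given $W$ is seen. Evans and Didelez showed that the independences of a directed acyclic graph (DAG) can generically determine the population distribution up to finitely many possibilities. They conjectured that a causal null hypothesis which destroys this identification can be checked from a factorization of the selected distribution. We settle the conjecture for fully observed discrete DAGs, positive distributions and nulls that delete edges: it is true for $d\le 3$ and false for every $d\ge4$.

Some polynomial identity always detects such a null. We show that the least degree needed is, in the worst case, $2^{d/2}$ up to factors polynomial in $d$. The upper bound does not depend on the graph or the other state spaces, and the lower bound holds on a single nine-vertex graph. If the null is not required to destroy identification, the worst case is $2^d$, up to similar factors.

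## 1 Introduction

The first question to ask about a causal effect is whether there is one. With a selected sample even this is delicate, because selection creates associations that are absent from the population.

Evans and Didelez [5] showed that selection can often be undone by reweighting the sample until the independences of the population reappear. They noticed that a causal null may be one of the degenerate cases in which this fails. In their Section 6 they conjectured that the null can then be read directly from a factorization of the selected distribution.

**Example 1.1.** Let a binary treatment $X$ and a five-level risk factor $T$ be independent causes of a binary disease $Y$. A case-control study gives $p(t,x\mid y)$, and the prevalence is generically the only mixing weight that makes $T$ and $X$ independent. If $X$ has no effect on $Y$ then every weight works, so the prevalence is lost. In compensation, $p(t,x\mid y)=p(t\mid y)p(x)$, which can be seen in the sample. This is the pattern behind the conjecture.

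Now add a binary referral decision $R$, and suppose that we sample from four clinics, indexed by $W$, as in Figure 1.

$$T\to Y\leftarrow X,\qquad \{T,X,Y\}\to R,\qquad Y\to \boxed{W}\leftarrow R$$

*Figure 1: The edges of a five-vertex graph, with selection on $W$. The null deletes $X\to Y$.*

The population distribution is still generically determined, and it is still lost under the null. This time, however, no margin of the selected distribution acquires a new factorization (Proposition 3.2). The null does imply that, for each $y$, the two tables $p(t,x\mid y,r)$ have a mixture of rank one. To obtain an identity between observable quantities we must eliminate the unknown weight.

Our main result measures the cost of such an elimination. The *detection degree* is the least degree of a polynomial in the selected probabilities that vanishes under the null but not on the whole model. For a selection variable with $d$ levels, we prove the following bounds on its worst-case value. Here $m\ge2$ is an integer, and identifiability is generic.

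| Model | Null | Lower bound | Upper bound |
|---|---|---|---|
| finitely identifiable | any | $2^{d-1}/d$, for $d=2m+1$ | $48d^4\,2^{d}$ |
| finitely identifiable | destroys identification | $2^{d/2}/d$, for $d=4m+2$ | $48d^4\,2^{d/2}$ |
| uniquely identifiable | destroys identification | $2^{d/4}/d$, for $d=4m$ | $48d^4\,2^{d/2}$ |

Thus a loss of identification does make the null easier to see, but in the worst case it saves only a square root.

### 1.1 Previous Work and Set-Up

The conditional independences that survive selection are described by ancestral graphs [10]; see [3] for recent identification results in that framework. Didelez, Kreiner and Keiding [4] give graphical conditions under which a causal null remains testable by such an independence. Lauritzen [8] showed that selection also produces hierarchical factorizations.

The closest work to ours concerns constraints of neither kind. Evans and Didelez [5, Section 7.1] found one of degree 8 in a binary model, and Armen and Evans [1] computed it as a resultant with 218 terms. We know of no earlier lower bound on the degree of *all* constraints that detect a null under selection.

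Two ideas come from outside statistics. Eliminating unknowns from quadratic equations can force exponential degree; see Kayal [7]. Hilbert functions can be used to find an equation for a variety of codimension $e$ whose degree is roughly the $e$th root of the degree of the variety; see Chardin [2]. We need a relative form of the second idea. Our equation must not vanish on the larger model, and its degree must not depend on the size of that model.

Throughout, $\mathcal G$ is a DAG on $V\cup\{W\}$. Every vertex $a$ is an observed variable with $d_a\ge2$ levels, and $d=d_W$. Its *family* is $\mathrm{fa}(a)=\{a\}\cup\mathrm{pa}(a)$. The *null* is a graph $\mathcal G_0$ obtained by deleting one or more edges. Let $\mathcal M$ and $\mathcal M_0$ be the sets of strictly positive distributions that factorize according to $\mathcal G$ and $\mathcal G_0$. We observe $\phi(p)=p(x_V\mid w)$, and write
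$$\mathcal N=\phi(\mathcal M),\qquad \mathcal N_0=\phi(\mathcal M_0).$$

Section 2 gives the definitions, and Section 3 settles the conjecture. Sections 4 and 5 prove the upper and lower bounds, and Section 6 discusses their scope. Two proofs are deferred to the appendix.

## 2 Identifiability and Detection

A property is *generic* if it holds outside a proper algebraic subset of the model. The *fibre* of $p$ consists of the members of the model with the same image under $\phi$. Each has the form $p(x_V,w)\beta(w)$.

We call a model *finitely identifiable* if its generic fibres are finite; this is generic $k$-identifiability for some $k$, in the terms of [5]. Otherwise it is *unidentifiable*. It is *uniquely identifiable* if its generic fibres are single points.

A DAG model is smoothly parametrized by its conditional probability tables, and $\phi$ is rational. Finite identifiability of $\mathcal M$ is therefore equivalent to each of the following:

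- $\dim\mathcal N=\dim\mathcal M$;
- the derivative of $\phi$ is generically injective;
- a generic point is isolated in its fibre.

**Definition 2.1.** The null *destroys identification* if $\mathcal M$ is finitely identifiable and $\mathcal M_0$ is not. A constraint *detects* the null if it holds throughout $\mathcal N_0$ but not throughout $\mathcal N$. The *detection degree* $\delta$ is the least degree of a real polynomial $P$ in the entries of $p(x_V\mid w)$ such that $P=0$ detects the null.

**Definition 2.2.** A *factorization* is a constraint of the form
$$p(x_S\mid w)=\psi(w)\prod_{C\in\mathcal C}\psi_C(x_C). \tag{1}$$
The set $S\subseteq V$ and the collection $\mathcal C$ of subsets of $S\cup\{W\}$ are fixed, and the positive functions are arbitrary.

This covers the hierarchical constraints of [5, Lemma 5.2] and the conditional independences given $W$ or involving $W$, in every margin. We read the conjecture as saying that *a null which destroys identification is detected by a factorization*. The factorization need not characterize the null.

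**Lemma 2.3.** *If $\mathcal M$ is finitely identifiable then $\dim\mathcal N-\dim\mathcal N_0\ge1$. If the null destroys identification then the difference is at least $2$.*

*Proof.* We have $\dim\mathcal N_0\le\dim\mathcal M_0<\dim\mathcal M=\dim\mathcal N$. The first inequality is strict if $\mathcal M_0$ is unidentifiable. □

Our examples use the following fact, whose first part is in [5, Lemma 4.2]. The variable $Z$ may be constant.

**Lemma 2.4.** *Consider the model on $(A,B,Z,R)$ defined by $A\perp\!\!\!\perp B\mid Z$, with selection on $R$, and let $l=(d_A-1)(d_B-1)d_Z$. The model is finitely identifiable if $d_R-1\le l$, and uniquely identifiable if $d_R-1<l$.*

*Proof.* Fix a positive non-constant function $\beta(r)$. Reweighting by $\beta$ preserves the independence exactly when each $z$-slice of the array $E[\beta(R)\mid a,b,z]$ has rank one. This condition has codimension $l$. The array is an affine function of the unrestricted table $p(r\mid a,b,z)$, with surjective linear part.

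Up to scale, $\beta$ has $d_R-1$ parameters. The pairs $(p,\beta)$ that preserve the independence therefore have dimension at most that of the model plus $d_R-1-l$. Projecting to $p$ gives both claims. □

## 3 Factorizations

**Theorem 3.1.** *If $d\le3$, every null that destroys identification is detected by a factorization. For each $d\ge4$ this fails, even with five vertices, one deleted edge and a uniquely identifiable model $\mathcal M$.*

The proof for $d\le3$ is in Appendix A.1. We give the counterexample here.

Say that a positive function has an *$I$-interaction* if some mixed difference of its logarithm, taken once in each variable of $I$, is non-zero. It then also has an interaction for each non-empty subset of $I$. By the usual log-linear expansion, (1) holds exactly when every interaction of $p(x_S,w)$ is contained in $\{W\}$ or in a member of $\mathcal C$.

For each variable $a$, fix a non-zero function $\chi_a(x_a)$ whose values sum to zero, and put $\chi_I=\prod_{a\in I}\chi_a$. A first-order expansion shows that $1+\varepsilon\chi_I$ has an $I$-interaction for small $\varepsilon\neq0$.

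**Proposition 3.2.** *In Figure 1, let $d\ge4$, let $X$ and $R$ be binary, and take $d_Y=d-2$ and $d_T=2d_Y+1$. Then $\mathcal M$ is uniquely identifiable, $\mathcal M_0$ is unidentifiable, and no factorization detects the null.*

*Proof.* Since $W\perp\!\!\!\perp (T,X)\mid Y,R$, the selected distribution determines $p(t,x\mid y,r)$ and $p(y,r\mid w)$. Apply Lemma 2.4 to $T\perp\!\!\!\perp X$, treating $(Y,R)$ as one variable with $2d_Y$ levels. As $l=2d_Y$, this generically determines $p(y,r)$. The matrix $p(y,r\mid w)$ has $2d-4\ge d$ rows and generically has rank $d$, so $p(w)$ is determined too.

The null model is defined by $X\perp\!\!\!\perp(T,Y)$ and $W\perp\!\!\!\perp(T,X)\mid Y,R$. Take any $p\in\mathcal M_0$. Requiring $E[h(W)\mid y,r]$ not to depend on $r$, and $E[h(W)]=0$, places $d_Y+1=d-1$ linear conditions on $h$. There is therefore a non-zero solution. Multiplying $p$ by $1+\varepsilon h(w)$ multiplies $p(t,x,y,r)$ by a function of $y$ alone, and preserves both independences. Hence every fibre of $\mathcal M_0$ is infinite.

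Finally, fix $S$. We show that each interaction of $p(x_S,w)$ that occurs in $\mathcal M$ also occurs in $\mathcal M_0$.

1. Suppose $Y,R\in S$. Then $p(x_S,w)=p(x_S)p(w\mid y,r)$ throughout $\mathcal M$, so all interactions lie within $S$ or $\{Y,R,W\}$. These occur for $p\propto1+\varepsilon\chi_S$ and $p\propto1+\varepsilon\chi_Y\chi_R\chi_W$ respectively.
2. Suppose $R\notin S$. Take $p\propto(1+\varepsilon\chi_S\chi_R)(1+\varepsilon\chi_R\chi_W)$.
3. Suppose $R\in S$ and $Y\notin S$. Take $p\propto(1+\varepsilon\chi_S\chi_Y)(1+\varepsilon\chi_Y\chi_W)$.

In each distribution $T,X,Y$ are independent and uniform, and each displayed factor is proportional to $p(r\mid t,x,y)$ or $p(w\mid y,r)$. All of them therefore belong to $\mathcal M_0$. In cases 2 and 3 we have $p(x_S,w)\propto1+c\varepsilon^2\chi_S\chi_W$ for some $c>0$, so every interaction occurs. □

## 4 A General Upper Bound

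Although factorizations can miss the null, a polynomial of degree bounded in terms of $d$ will find it. The bound improves with the codimension.

**Theorem 4.1.** *Let $e$ be an integer with $1\le e\le d$. If $\dim\mathcal N-\dim\mathcal N_0\ge e$, then*
$$\delta\le48\,d^4\,2^{d/e}.$$

*Proof.* We work over $\mathbb C$, with coordinates $q=(q_{x_V,w})$ and $\alpha=(\alpha_w)$. Let $\mathcal Z$ be the Zariski closure of
$$\{(\lambda\,p(x_V\mid w),\ \mu\,p(w)) : p\in\mathcal M_0,\ \lambda,\mu>0\}.$$
Let $\mathcal V_0$ be the product of $\mathbb C^d$, in the $\alpha$ coordinates, with the Zariski closure of the cone over $\mathcal N$. Both varieties are irreducible and invariant under separate rescalings of $q$ and $\alpha$, and $\mathcal Z\subseteq\mathcal V_0$. Put
$$f=\dim\mathcal M_0-\dim\mathcal N_0,\qquad n=d-1-f+e.$$
Then $0\le f\le d-1$, so $1\le n<2d$. Also $\dim\mathcal Z=\dim\mathcal M_0+2$ and $\dim\mathcal V_0=\dim\mathcal N+1+d\ge\dim\mathcal Z+n$.

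*Step 1: a chain of varieties.* In a topological order of $\mathcal G_0$, the null is defined by the equations
$$p(x_{\le a})\,p(x_{\mathrm{pa}(a)})-p(x_{<a})\,p(x_{\mathrm{fa}(a)})=0, \tag{2}$$
with parents taken in $\mathcal G_0$. Substitute $p(x_V,w)=q_{x_V,w}\alpha_w$. Each left-hand side becomes a form of degree two in $q$ and two in $\alpha$, and vanishes on $\mathcal Z$.

Suppose all these forms vanish on an irreducible variety $\mathcal V$ with $\mathcal Z\subseteq\mathcal V\subseteq\mathcal V_0$. On a dense open subset of $\mathcal V$, every margin of the table $q_{x_V,w}\alpha_w$ is non-zero. There (2) says that the normalized table factorizes according to $\mathcal G_0$, with complex parameters (compare [6]). This table, the common column sum of $q$, and $\sum_w\alpha_w$ together determine $(q,\alpha)$. Hence $\dim\mathcal V\le\dim\mathcal M_0+2$, and $\mathcal V=\mathcal Z$.

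For $i=1,\dots,n$, we can therefore choose a form $g_i$ from (2) that does not vanish on $\mathcal V_{i-1}$, and let $\mathcal V_i$ be an irreducible component of $\mathcal V_{i-1}\cap\{g_i=0\}$ containing $\mathcal Z$. The dimension falls by exactly one at each step, so all $n$ steps are possible.

*Step 2: counting functions along the chain.* View each $g_i$ as a quadratic form in $\alpha$. Its coefficients are quadratic forms in $q$, and their total number is
$$D=n\,d(d+1)/2\le\tfrac32d^3.$$
Let $B_j$ be the span of all products of $j$ coefficients. Let $h_j$ and $h_j^0$ be the dimensions of its restrictions to $\mathcal N$ and $\mathcal N_0$, and write
$$H(u)=\sum_j h_ju^j,\qquad H_0(u)=\sum_jh_j^0u^j.$$
Let $B_{j,l}$ be the span of the products of $B_j$ with forms of degree $l$ in $\alpha$, and set
$$F_{\mathcal V}(u,v)=\sum_{j,l}\dim\big(B_{j,l}|_{\mathcal V}\big)\,u^jv^l.$$
We evaluate these series at real $u,v\in(0,1)$, where they converge.

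Since $\mathcal V_0$ is a product, $F_{\mathcal V_0}=H(u)/(1-v)^d$. Since $\mathcal V_{i-1}$ is irreducible, multiplication by $g_i$ embeds $B_{j-1,l-2}|_{\mathcal V_{i-1}}$ in $B_{j,l}|_{\mathcal V_{i-1}}$. The image vanishes on $\mathcal V_i$, so
$$F_{\mathcal V_i}\le(1-uv^2)F_{\mathcal V_{i-1}}.$$

The projection of $\mathcal Z$ to $q$ has dimension $\dim\mathcal N_0+1=\dim\mathcal Z-(f+1)$. Thus, on $\mathcal Z$, some $f+1$ of the $\alpha_w$ are algebraically independent over the rational functions of $q$. It follows that
$$F_{\mathcal V_n}\ge F_{\mathcal Z}\ge H_0(u)/(1-v)^{f+1}.$$
Combining these facts, and using $f+1-d=e-n$, we obtain
$$\frac{H_0(u)}{H(u)}\le\left(\frac{1-uv^2}{1-v}\right)^n(1-v)^e.$$

Take $\eta=2^{-d/e}/8$, $v=1-\eta$ and $u=1-\eta/d$. Then $1-uv^2\le(2+1/d)\eta$. Since $n\le d+e-1$ and $(1+1/(2d))^n<3$,
$$\frac{H_0(u)}{H(u)}\le3\cdot2^{d+e-1}\eta^e=\frac32\,4^{-e}\le\frac38. \tag{3}$$

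*Step 3: extracting a degree.* The $h_j$ form the Hilbert function of a graded algebra with $D$ generators of degree one. The standard monomials for any term order give a basis of this algebra that is closed under division.

Give weight $\nu_i+1$ to each pair consisting of a basis monomial with exponent vector $\nu$ of degree $j$ and a generator $i$. The total weight is $(j+D)h_j$. The pairs whose product is a given basis monomial of degree $j+1$ have total weight $j+1$. Hence
$$(j+1)h_{j+1}\le(j+D)h_j,$$
and summation gives $H'(u)\le DH(u)/(1-u)$.

The probability distribution $h_ju^j/H(u)$ therefore has mean at most $D/(1-u)$. By Markov's inequality, at least half its mass lies on $j\le2D/(1-u)$. If $h_j^0=h_j$ for all these $j$, then $H_0(u)\ge H(u)/2$, contradicting (3).

For one such $j$, then, some element of $B_j$ vanishes on $\mathcal N_0$ but not on $\mathcal N$. Its real or imaginary part detects the null and has degree at most
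$$2j\le\frac{4D}{1-u}=32\,D\,d\,2^{d/e}\le48\,d^4\,2^{d/e}.\qquad\square$$

## 5 Models that Require High Degree

We now show that the exponent in Theorem 4.1 cannot be improved for $e=1$ or $e=2$.

$$\begin{gathered}
T_1\to X\leftarrow T_2,\qquad X\to Y,\qquad \{X,Y\}\to Z,\\
\{X,Y,Z\}\to A,\qquad\{X,Y,Z\}\to B,\\
\{X,Y,Z,A,B\}\to R,\qquad Y\to\boxed{W}\leftarrow R
\end{gathered}$$

*Figure 2: A nine-vertex graph. The variable $Z$ has $m\ge2$ levels. Unless stated otherwise, $T_1,T_2,X,Y,A,B$ are binary.*

**Theorem 5.1.**

*(a) In Figure 2 take $d_R=2m+1$ and $d=4m+2$. Deleting $X\to Y$ destroys identification, and $\delta\ge2^{d/2}/d$.*

*(b) Take instead $d_R=2m$, $d=4m$ and $T_2$ ternary. Then $\mathcal M$ is uniquely identifiable, deleting $X\to Y$ destroys identification, and $\delta\ge2^{d/4}/d$.*

*(c) Remove $Y$ from Figure 2, add $T_1\to T_2$, and take $d=d_R=2m+1$. Then $\mathcal M$ is finitely identifiable, and the null that deletes $T_1\to T_2$ has $\delta\ge2^{d-1}/d$.*

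The idea is that the independence of $A$ and $B$ can leave exponentially many candidates for $p(x\mid y)$. A simple tilt of the selected distribution makes any chosen candidate agree with the null. A polynomial of low degree cannot vanish at all these tilts without vanishing at every tilt.

Code $X$ by $0,1$ and $A,B$ by $\pm1$, and number the values of $(X,Z)$ as strata $s=1,\dots,2m$. Given a positive distribution $Q$ of $(X,Z,A,B)$ and $\gamma,\tau>0$, define its *tilt* as follows. Multiply the cells with $x=1$ by $\gamma$, multiply the cell $(s,a,b)=(2m,1,1)$ by $\tau$, and renormalize.

Fix $o>0$. Call $(\gamma,\tau)$ *good* for a tuple $(Q_r)$ if some mixture of their tilts, with strictly positive weights, satisfies $A\perp\!\!\!\perp B\mid X,Z$ and gives odds $o$ to $X=1$.

**Lemma 5.2.**

*(i) There is a non-empty open set of $(2m+1)$-tuples, each having at least $2^{2m}$ good pairs of the form $(\gamma,1)$.*

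*(ii) There is a non-empty open set of $2m$-tuples, for each of which no non-zero polynomial of degree less than $2^{m-1}$ in each of $\gamma,\tau$ vanishes at all good pairs.*

The proof is in Appendix A.2.

*Proof of Theorem 5.1.* We begin with (a) and (b). The model consists of the positive distributions
$$J(t_1,t_2\mid x)\,Q(x,z,a,b\mid y,r)\,K(y,r\mid w)\,\alpha(w) \tag{4}$$
under which $T_1\perp\!\!\!\perp T_2$ and $A\perp\!\!\!\perp B\mid X,Y,Z$. The null adds $X\perp\!\!\!\perp Y$. We write $JQK$ for the selected distribution, which determines each of the conditional tables $J,Q,K$. The matrix $K$ is square, and is generically invertible in both models.

*Identification.* Apply Lemma 2.4 to $T_1\perp\!\!\!\perp T_2$ with selection on $X$. Apply it also, for each $y$, to $A\perp\!\!\!\perp B\mid X,Z$ with selection on $R$. Generically this determines $p(x)$ and $p(r\mid y)$, up to finitely many possibilities in (a) and uniquely in (b).

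Given these, we know $p(x\mid y)$. Its two columns generically differ, so $p(x)=\sum_yp(x\mid y)p(y)$ determines $p(y)$. Inverting $K$ then gives $\alpha$. A generic point is thus isolated in its fibre in (a), and is its whole fibre in (b).

Under the null, $Y$ has no parents. Changing $p(y)$ leaves $J$, $Q$ and the three independences intact. When $K$ is invertible, any small such change can be produced by changing $\alpha$ alone. Hence $\mathcal M_0$ is unidentifiable.

*Degree.* Let $P$ have degree $t$ and vanish on $\mathcal N_0$. Fix a positive table $J$ for which some odds $o\in(0,\infty)$ for $X$ make $T_1$ and $T_2$ independent. Choose $Q$ so that, for both values of $y$, the tuple $(Q(\cdot\mid y,r))_r$ lies in the open set of Lemma 5.2. Use part (i) for (a), holding $\tau=1$, and part (ii) for (b). Let $\widetilde Q$ be obtained by tilting the $y$th tuple by $(\gamma_y,\tau_y)$.

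Suppose both pairs are good. Take $p(y)=1/2$, and let $p(r\mid y)$ be the corresponding mixture weights. Then $A\perp\!\!\!\perp B\mid X,Y,Z$. The odds of $X$ equal $o$ for both values of $y$, so also $X\perp\!\!\!\perp Y$ and $T_1\perp\!\!\!\perp T_2$.

Identify the levels of $W$ with those of $(Y,R)$. For every positive stochastic matrix $K$ sufficiently close to the identity, the solution of $K\alpha=p(y,r)$ is a positive distribution. Then $J\widetilde QK\in\mathcal N_0$, so $P(J\widetilde QK)=0$. This holds for an open set of stochastic matrices, and hence for all of them.

Now fix any $K$, and let $N_{yr}(\gamma_y,\tau_y)$ be the normalizing constant in the tilt of $Q(\cdot\mid y,r)$. It has degree at most one in each argument. Therefore
$$P(J\widetilde QK)\prod_{y,r}N_{yr}^{\,t} \tag{5}$$
is a polynomial of degree at most $td_R$ in each tilting parameter. It vanishes on the product of the two sets of good pairs.

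Suppose $td_R<2^{2m}$ in (a), or $td_R<2^{m-1}$ in (b). Applying Lemma 5.2 to one value of $y$ at a time shows that (5) vanishes identically. Setting every tilting parameter to one gives $P(JQK)=0$. Since $Q$ ranged over an open set, this holds for every $Q$.

Every $J$ arising from $\mathcal M$ is of the kind we fixed. So $P$ vanishes on $\mathcal N$ and does not detect the null. We conclude that $\delta\ge2^{2m}/(2m+1)$ in (a), and $\delta\ge2^{m-1}/(2m)$ in (b), as claimed.

*Part (c).* Here (4) holds with $y$ omitted. The model requires $A\perp\!\!\!\perp B\mid X,Z$, and the null adds $T_1\perp\!\!\!\perp T_2$. Lemma 2.4 and the invertibility of $K$ give finite identifiability.

If $td_R<2^{2m}$, the argument for (a), with a single parameter $\gamma$, gives $P(JQK)=0$ for all $Q,K$ and every $J$ admitting suitable odds $o$. Such $J$ include the open set on which the covariance of $T_1,T_2$ has opposite signs at $x=0$ and $x=1$, by the intermediate value theorem. Thus $P(JQK)=0$ for all $J$ as well, and $\delta\ge2^{2m}/(2m+1)$. □

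Combining Lemma 2.3 with Theorems 4.1 and 5.1 gives the sharp exponents.

**Corollary 5.3.** *Consider all finitely identifiable, fully observed discrete DAG models whose selection variable has at most $d$ levels. As $d\to\infty$, the largest detection degree of an edge-deleting null is $2^{d+O(\log d)}$. Among nulls that destroy identification, it is $2^{d/2+O(\log d)}$.*

## 6 Discussion

For an ordinary case-control study described by a fully observed DAG, the conjecture of Evans and Didelez is correct. If a null destroys identification, the proof in Appendix A.1 names the check: the margin over the ancestors of $W$ in $\mathcal G$ must factorize over their families in $\mathcal G_0$. With four or more sampling strata, factorizations can miss such a null entirely.

### 6.1 Other Forms of Constraint

Theorem 5.1 also limits attempts to repair the conjecture by widening the meaning of "factorization". In Figure 2 the table has polynomially many cells in $d$. For large $d$, the theorem excludes every rank constraint on a matrix of polynomial size whose entries have polynomial degree.

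It also excludes short rational formulae. An expression built by arithmetic operations from constants and $s$ occurrences of cell probabilities is a ratio of polynomials of degree at most $s$. If it is defined on all positive tables and its vanishing detects the null, then $s\ge\delta$.

These are bounds on exact observable identities. They are not lower bounds on sample size or on the running time of general algorithms.

### 6.2 Extensions

The proof of Theorem 4.1 applies unchanged to selection on several vertices, with $d$ their number of joint levels. Our positive results do not cover hidden variables. For uniquely identifiable models in which the null destroys identification, we have not determined the sharp exponent; it lies between $d/4$ and $d/2$, up to terms of order $\log d$.

## References

[1] A. P. Armen and R. J. Evans. Towards characterising Bayesian network models under selection. arXiv:1811.05530, 2018.

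[2] M. Chardin. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bulletin de la Société Mathématique de France*, 117:305–318, 1989.

[3] L. Chen and J. M. Mooij. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301, 2026.

[4] V. Didelez, S. Kreiner, and N. Keiding. Graphical models for inference under outcome-dependent sampling. *Statistical Science*, 25:368–387, 2010.

[5] R. J. Evans and V. Didelez. Recovering from selection bias using marginal structure in discrete models. In *UAI Workshop on Advances in Causal Inference*, 2015.

[6] L. D. Garcia, M. Stillman, and B. Sturmfels. Algebraic geometry of Bayesian networks. *Journal of Symbolic Computation*, 39:331–355, 2005.

[7] N. Kayal. The complexity of the annihilating polynomial. In *IEEE Conference on Computational Complexity*, pages 184–193, 2009.

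[8] S. L. Lauritzen. Generating mixed hierarchical interaction models by selection. Technical report, 1999.

[9] R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13:83–89, 1942.

[10] T. S. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030, 2002.

## A Proofs

### A.1 Two or Three Levels

*Proof of Theorem 3.1 for $d\le3$.* Reweighting by a function of $w$ does not change the conditional distribution of the non-ancestors of $W$ given its ancestors. We may therefore restrict both graphs to the ancestors of $W$ in $\mathcal G$, as in [5, Lemma 5.1]. Each vertex counts as its own ancestor and descendant.

Call a vertex *maximal* if its $\mathcal G$-family is contained in no other $\mathcal G$-family. Suppose a maximal vertex $a$ loses a parent under the null. Then $\mathrm{fa}_{\mathcal G}(a)$ lies neither in a $\mathcal G_0$-family nor in $\{W\}$. The factorization over the $\mathcal G_0$-families holds under the null and fails for $p\propto1+\varepsilon\chi_{\mathrm{fa}_{\mathcal G}(a)}$, so it detects the null.

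Assume from now on that every maximal vertex keeps its parents. We show that if $\mathcal M_0$ is unidentifiable then so is $\mathcal M$, which completes the proof.

Every vertex other than $W$ has a child in $\mathcal G$. That child's family lies in the family of a maximal vertex, so the original vertex is a parent of a maximal vertex. It therefore has a child in $\mathcal G_0$. Hence every vertex is an ancestor of $W$ in $\mathcal G_0$ too.

*Step 1: counting invisible perturbations.* In either graph, a tangent vector at $p$ is a collection of functions $g_a(x_{\mathrm{fa}(a)})$, the derivatives of the log conditional probabilities, satisfying
$$\sum_{x_a}p(x_a\mid x_{\mathrm{pa}(a)})\,g_a(x_a,x_{\mathrm{pa}(a)})=0. \tag{6}$$
There is one equation for each *row* $(a,x_{\mathrm{pa}(a)})$. The vector is in the kernel of the derivative of $\phi$ exactly when $\sum_ag_a$ is a function of $w$ alone.

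For a vertex set $U\ni W$, let $\rho(U)$ be its number of rows. Let $E_U$ be the space of collections $(g_a)_{a\in U}$ whose sum is a function of $w$, without imposing (6).

Call a non-empty set $I$ *exposed* if it is contained in the family of a member of $U$, but there is no $a\in U$ with $a\in I\subseteq\mathrm{fa}(a)$. Give $I$ the weight $\prod_{i\in I}(d_i-1)$, and let $\kappa(U)$ be the total weight of the exposed sets.

The functions on the families of $U$ span a space whose dimension is the total weight of all subsets of those families, with the empty set counting one. This dimension is
$$1+\sum_{a\in U}(d_a-1)\prod_{i\in\mathrm{pa}(a)}d_i+\kappa(U).$$
The space contains the $d$-dimensional space of functions of $w$. Rank–nullity for the map $(g_a)\mapsto\sum_ag_a$ now gives
$$\dim E_U=\rho(U)+d-1-\kappa(U). \tag{7}$$
In particular, if $\kappa(U)\le d-2$, then (6) has a non-zero solution in $E_U$ at every $p$, and the model is unidentifiable.

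*Step 2: finding such a set under the null.* This step is a dimension count in the spirit of Rado's theorem [9]. We work in $\mathcal G_0$, and write $\kappa_0$ for its version of $\kappa$.

Consider the rows on which some kernel vector is non-zero. This set of rows is determined by ranks, so it is the same for all generic $p$. It is also invariant under relabelling the levels of any variable. It therefore consists of all the rows of some vertex set $U$, which is non-empty because $\mathcal M_0$ is unidentifiable. At a generic $p$, a generic kernel vector is non-zero on every row of $U$.

By (6), a non-zero $g_a$ depends on $x_a$. If $a\ne W$, this dependence must be cancelled by the term of a child of $a$. Hence $W\in U$, and each member of $U$ has a directed path to $W$ inside $U$.

Consider the pairs $(p,g)$ satisfying (6), with $g\in E_U$ non-zero on every row of $U$. They form a set of dimension at least $\dim\mathcal M_0+1$. For fixed $g$, equation (6) confines each of these rows of $p$ to a proper affine subspace of its simplex. The dimension is thus at most $\dim E_U+\dim\mathcal M_0-\rho(U)$. By (7),
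$$\kappa_0(U)\le d-2\le1. \tag{8}$$

*Step 3: $U$ contains the $\mathcal G_0$-children of its members.* Suppose instead that $a_0\in U$ has a child outside $U$. Follow a directed path from that child to $W$, and let $b$ be its last vertex outside $U$. Then $\{b\}$ is exposed. By (8), no other set is exposed.

Now $W$ is a descendant of $b$, and $a_0$ is not. The path from $a_0$ to $W$ inside $U$ therefore contains an edge from a non-descendant of $b$ to a descendant. Among all such edges $a_1\to a_2$ inside $U$, choose one with $a_2$ earliest in a topological order.

Since $a_2\neq b$, it has a parent $c$ that is a descendant of $b$. The pair $\{a_1,c\}$ lies in the family of $a_2$ and is not exposed. So either $c\to a_1$, or else $c\in U$ and $a_1\to c$. The first makes $a_1$ a descendant of $b$, and the second contradicts the choice of $a_2$. This proves the claim.

*Step 4: restoring the edges.* For each $a\in U$, the set $\mathrm{fa}_{\mathcal G}(a)$ lies in the family of a maximal vertex $a^*$. Either $a^*=a$, or $a\to a^*$ in $\mathcal G_0$. By Step 3, $a^*\in U$.

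The families of $U$ therefore contain the same subsets in both graphs. Restoring edges can only enlarge the collection of sets $I$ with $a\in I\subseteq\mathrm{fa}(a)$. Thus in $\mathcal G$ we have $\kappa(U)\le\kappa_0(U)\le d-2$, and Step 1 shows that $\mathcal M$ is unidentifiable. □

### A.2 Many Good Tilts

*Proof of Lemma 5.2.* The positive mixtures of the tilts are exactly the tilts of the positive mixtures, since renormalizing only changes the weights. The parameter $\gamma$ preserves independence within each stratum and multiplies the odds of $X=1$ by $\gamma$.

Let $n=2m$ in (i), and $n=2m-1$ in (ii). Choose an $n$-simplex in $(-1/4,1/4)^n$ with the origin in its interior. Choose $\varepsilon>0$ so that $\{\pm\varepsilon\}^n$ also lies in its interior. For $\theta$ in the simplex and parameters $\lambda_s\in(-1,1)$, define a positive table on the strata $s\le n$ by
$$L_\theta(s,a,b)=(1+\lambda_sa)\big(1+\theta_s(a+b)+\varepsilon^2ab\big).$$
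In (ii), complete the table by
$$L_\theta(2m,a,b)=1+\ell(\theta)ab,\qquad\ell(\theta)=\sum_{s=1}^{m-1}2^{-s}\theta_s.$$

Let the $n+1$ distributions $Q_r$ be the normalized tables at the vertices of the simplex. Since $L_\theta$ is affine in $\theta$, their positive mixtures are the normalized tables at its interior points. The correspondence between weights and $\theta$ is a diffeomorphism.

For $s\le n$, the $2\times2$ table in stratum $s$ has total mass $4(1+\lambda_s\theta_s)$ and determinant
$$4(1-\lambda_s^2)(\varepsilon^2-\theta_s^2).$$
Independence holds in these $n$ strata exactly at the $2^n$ points $\theta\in\{\pm\varepsilon\}^n$. The Jacobian of the $n$ determinants is non-singular at each of them. By the implicit function theorem, all these solutions persist and vary continuously under any small perturbation of the tuple $(Q_r)$.

(i) At each solution, the odds of $X=1$ are a rational function of $\lambda$. Its derivative in $\lambda_s$ has the sign of $\theta_s$ if stratum $s$ has $x=1$, and the opposite sign otherwise. Different solutions thus give different functions, and we can choose $\lambda$ so that their values are distinct. Each solution then gives a different $\gamma$ bringing the odds to $o$. This remains true for nearby tuples.

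(ii) Each solution determines a unique $\tau$ giving independence in the last stratum, and then a unique $\gamma$ bringing the odds to $o$. For the tuple constructed above,
$$\tau=\left(\frac{1-\ell(\theta)}{1+\ell(\theta)}\right)^2.$$
This takes $2^{m-1}$ distinct values, each at $2^m$ solutions. The last stratum does not depend on $\lambda$, so the argument in (i) lets us make all the values of $\gamma$ distinct.

Suppose a polynomial of degree less than $2^{m-1}$ in each variable vanishes at these pairs. It then vanishes on $2^{m-1}$ lines of constant $\tau$, and is therefore zero. Equivalently, the matrix evaluating such polynomials at the pairs has full column rank. The pairs vary continuously with the tuple, so the rank remains full for nearby tuples. □
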